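\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\toas}{\xrightarrow{\rm a.s.}}
\newcommand{\Chat}{\hat{\mathbf C}_N}
\newcommand{\CN}{\mathbf C_N}
\newcommand{\SN}{\mathbf S_N}
\newcommand{\bB}{\mathbf B}\newcommand{\bD}{\mathbf D}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}\newcommand{\bS}{\mathbf S}\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}\newcommand{\bZ}{\mathbf Z}\newcommand{\bPi}{\bm\Pi}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}
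\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}\newcommand{\bxi}{\bm\xi}
\newcommand{\eps}{\varepsilon}

\title{Large Dimensional Maximum Bias of Robust M-Estimators of Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest distortion that $K$ outliers can inflict on a robust M-estimator of scatter when the dimension $N$ and the sample size $n$ grow with $N/n\to c\in(0,1)$. The outliers are unrestricted and may depend on the legitimate data. For $K=o(n)$, the worst case of each of the $K$ leading eigenvalues, relative to the sample covariance matrix of the legitimate data, solves a scalar equation, for all of Maronna's weight functions and for Tyler's. The maximum condition number tends to $1/(1-Kc)$ for Huber's estimator as its tuning parameter vanishes, and to $(1-c)/(1-c-Kc)$ for Tyler's. The minimax weight functions are exactly those of the Huber type. This reverses the fixed-dimensional theory, in which Tyler's estimator has the smallest maximum bias. The worst outliers align with legitimate samples, whose weights every other estimator then raises. For fixed $K$ we also find the exact maximum bias relative to the population covariance matrix. When the outliers form a positive fraction of the data, we characterize the spectra that they can impose on a suitably tuned Huber estimator and show that it is minimax for all Lipschitz losses of the spectral shape at once.
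\end{abstract}

\section{Introduction}

Covariance matrices must often be estimated from a number $n$ of observations that is only a small multiple of their dimension $N$. Random matrix theory describes the sample covariance matrix (SCM) accurately in this regime, and it now also covers estimators designed to resist corrupted observations. The present article is about how well the best known of these, the M-estimators of scatter, resist in the worst case.

M-estimation originates with Huber \cite{Huber} and was carried over to scatter matrices by Maronna \cite{Maronna} and Tyler \cite{Tyler87}. Robustness is traditionally measured by the maximum bias, which is the largest distortion that a given amount of contamination can cause, and by the breakdown point, at which this distortion becomes infinite. Breakdown points of M-estimators of scatter were obtained in \cite{Tyler86,DT}, and a shrinkage variant is treated in \cite{NGT}. For fixed $N$ and $n\to\infty$, Adrover \cite{Adrover} found that Tyler's estimator minimizes the maximum bias among M-estimators. A finite-sample maximum bias, in which arbitrary points are added to a given sample, is defined in \cite{Tyler86}. That work decides when it is finite, for samples of size larger than $N(N-1)$, but does not compute it. Related finite-sample quantities for location and scale are studied in \cite{KA}.

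For commensurable $N$ and $n$, M-estimators of scatter are close to explicit weighted SCMs \cite{CPS14,CPS15,ZCS,LC,RKN}. Morales-Jimenez, Couillet and McKay \cite{MCM} brought deterministic outliers into this theory (see \cite{Auguin} for regularized estimators). Under a boundedness condition on the outliers, they showed that all legitimate samples receive a common weight. They also noticed that weight functions close to Tyler's may amplify an outlier, and on this ground they recommended a function of the Huber type. These results concern one configuration of outliers at a time.

The advice of \cite{MCM} is thus opposite to that of \cite{Adrover}. This prompts a question which, to our knowledge, has not been raised: \emph{when $N$ is proportional to $n$, what is the maximum bias of an M-estimator of scatter, and does Huber's estimator minimize it?} We compute this bias and answer in the affirmative. The reason is not the amplification of outliers. Against finitely many deterministic outliers, all weight functions $u$ with the same value of $\sup_x xu(x)$ have the same worst case. The difference comes from outliers that lie on the line through a \emph{legitimate} sample. They stretch the estimate along that line, so that the legitimate sample appears close to the origin. Unless $u$ is flat there, its weight increases, which stretches the estimate further. A single sample accounts for a share $N/n$ of the SCM in its own direction, so this feedback is absent from the classical limit and is of first order here. Copies of a sample point were already used in \cite[Thm.~4.2]{Tyler86} to provoke breakdown. Our main task is to prove that, below breakdown, no configuration does more harm than alignment with legitimate samples.

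Section~\ref{sec:model} sets up the problem and Section~\ref{sec:main} gives the maximum bias for $o(n)$ outliers. Section~\ref{sec:finite} refines the analysis for finitely many outliers, Section~\ref{sec:prop} treats a positive fraction of them, and Section~\ref{sec:disc} concludes. The proofs are in the appendices.

\medskip
\textit{Notations:} All vectors are real, or all are complex, and $(\cdot)^\dagger$ is the conjugate transpose. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\succeq$ for the positive semidefinite order. Eigenvalues are listed in decreasing order, $\lambda_1\geq\dots\geq\lambda_N$. For Hermitian $\bM$, $|\bM|=(\bM^2)^{1/2}$. Finally, $x_+=\max\{x,0\}$ and $1/0=\infty$.

\section{System Model and Motivation}\label{sec:model}

The dataset consists of $n-K$ legitimate samples $\by_j=\CN^{1/2}\bx_j$ and of $K\geq1$ outliers $\ba_1,\dots,\ba_K$, all of dimension $N$. The matrix $\CN$ is any positive definite matrix. No condition is placed on the outliers.

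\begin{assumption}[Legitimate data]\label{as:data}
The entries of the $\bx_j$ come from a fixed infinite array of i.i.d.\ variables with zero mean, unit variance and a finite moment of order $8+\eta$, $\eta>0$. In the complex case, their squares have zero mean.
\end{assumption}

\begin{assumption}[Growth rate]\label{as:growth}
As $n\to\infty$, $c_n\triangleq N/n\to c$ and $K/n\to\eps$, with $0<c<1-\eps$.
\end{assumption}

The M-estimator $\Chat$ is a positive definite solution of $\bZ=F(\bZ)$, where
\begin{equation}\label{eq:M}
F(\bZ)\triangleq\frac1n\sum_{j=1}^{n-K}u\Big(\frac1N\by_j^\dagger\bZ^{-1}\by_j\Big)\by_j\by_j^\dagger
+\frac1n\sum_{i=1}^{K}u\Big(\frac1N\ba_i^\dagger\bZ^{-1}\ba_i\Big)\ba_i\ba_i^\dagger .
\end{equation}
We call $u:[0,\infty)\to(0,\infty)$ a \emph{Maronna function} if it meets the conditions of \cite{MCM}: it is continuous and non-increasing, and $\phi(x)\triangleq xu(x)$ increases strictly to a limit $\phi_\infty\in\big(\frac1{1-\eps},\frac1c\big)$. Almost surely, for all large $n$, $\Chat$ then exists and is unique for every choice of outliers (Appendix~\ref{app:main}). The Student and Huber functions
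\[
u_{\rm S}(x)=\frac{1+t}{t+x},\qquad u_{\rm H}(x)=\min\Big\{1,\frac{1+t}{t+x}\Big\},\qquad t>0,
\]
both have $\phi_\infty=1+t$ and $\phi^{-1}(1)=1$.

For $\eps=0$ we also allow Tyler's function $u_{\rm T}(x)=1/x$, for which $\phi\equiv\phi_\infty=1$. \emph{Whenever $u=u_{\rm T}$, the $\bx_j$ are assumed Gaussian}, and we consider all nonzero outliers for which a solution exists, together with all solutions. A solution exists if every proper nonzero subspace $V$ contains fewer than $n\dim(V)/N$ of the data \cite{DT,AMR}.

As in \cite{MCM}, the benchmark is the oracle estimator $\SN\triangleq\frac1n\sum_{j}\by_j\by_j^\dagger$, which discards the outliers. Since the scale of $\Chat$ depends on the normalization of $u$, only ratios of eigenvalues are relevant. We define the $k$-th \emph{maximum bias}
\[
\mathcal B_k(u)\triangleq\sup_{\ba_1,\dots,\ba_K}\ \frac{\lambda_k(\SN^{-1}\Chat)}{\lambda_N(\SN^{-1}\Chat)} .
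\]
Thus $\mathcal B_1$ is the worst condition number, and $\mathcal B_k$ is the largest factor by which $k$ directions can be inflated together. As in \cite{Tyler86}, the supremum is taken with the legitimate sample held fixed. It therefore covers deliberate tampering, and also accidents such as rescaled duplicates of a record.

\section{Main Result}\label{sec:main}

Let $\eps=0$. For $q\in[0,1]$, set $f(q)\triangleq\phi\big(q\,\phi^{-1}(1)\big)$ if $u$ is a Maronna function, and $f(q)\triangleq1$ if $u=u_{\rm T}$. The monotonicity of $u$ and $\phi$ gives
\begin{equation}\label{eq:fbounds}
q\leq f(q)\leq1 .
\end{equation}
Put $L_u=1$ in the first case and $L_u=1-c$ in the second. For $0\leq L<L_u$, let $q_u(L)$ be the unique solution $q\in(0,1]$ of
\begin{equation}\label{eq:q}
(1-c)\,q+c\,f(q)=1-L ,
\end{equation}
and let $q_u(L)=0$ for $L\geq L_u$.

\begin{theorem}[Maximum Bias]\label{th:main}
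Let Assumptions~\ref{as:data}--\ref{as:growth} hold with $\eps=0$, and let $u$ be a Maronna function or $u_{\rm T}$. Let $k=k_n\in\{1,\dots,K\}$ satisfy $Kc\phi_\infty/k\to L\in(0,\infty]$. Then
\[
\mathcal B_k(u)\toas\frac1{q_u(L)} .
\]
\end{theorem}

The limit is approached by outliers of large norm, spread evenly over the span of $k$ legitimate samples. Equation~\eqref{eq:q} says how a direction inflated by $1/q$ is shared: the outliers account for a fraction $L$ of it, the imitated samples for $cf(q)$, and all other samples for $(1-c)q$.

Inserting \eqref{eq:fbounds} in \eqref{eq:q}, and noting that $f(q)=q$ exactly when $u(q\phi^{-1}(1))=u(\phi^{-1}(1))$, solves the minimax problem.

\begin{corollary}[Minimax Weight Functions]\label{cor:minimax}
In the setting of Theorem~\ref{th:main}, for $L<1$,
\[
\frac1{1-L}\ \leq\ \lim_n\mathcal B_k(u)\ \leq\ \frac{1-c}{(1-c-L)_+} .
\]
Tyler's estimator attains the upper bound. The lower bound is attained if and only if $u$ is constant on $[(1-L)\phi^{-1}(1),\phi^{-1}(1)]$. Hence, among Maronna functions with a given $\phi_\infty$, those that minimize the limiting bias for all $(K,k)$ are exactly those that are constant on $[0,\phi^{-1}(1)]$, such as $u_{\rm H}$.
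\end{corollary}

\begin{remark}[Relation to previous results]
Tyler's estimator has the smallest possible $\phi_\infty$, yet its limiting bias is that of Huber's formula with $\phi_\infty=1/(1-c)$. Every admissible $u_{\rm H}$ with $t<c/(1-c)$ is therefore strictly better whenever its own limit is finite. The two bounds merge as $c\to0$ with $L$ fixed, so there is no conflict with \cite{Adrover}. For $k=1$, the threshold $L=1$ corresponds to the classical breakdown point $1/(N\phi_\infty)$ \cite{Maronna,Tyler86}.
\end{remark}

Table~\ref{tab} evaluates \eqref{eq:q} for the values of $c$ and $t$ used in \cite[Fig.~1]{MCM}.

\begin{table}[h]
\centering
\caption{Limit of $\mathcal B_1(u)$ for $c=0.2$ and $t=0.1$.}\label{tab}
\begin{tabular}{l|cccc}
 & $K=1$ & $K=2$ & $K=3$ & $K=4$\\ \hline
Huber & $1.28$ & $1.79$ & $2.94$ & $8.33$\\
Student & $1.36$ & $2.11$ & $4.30$ & $18.6$\\
Tyler & $1.33$ & $2.00$ & $4.00$ & $\infty$
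\end{tabular}
\end{table}

\section{Finitely Many Outliers Scenario}\label{sec:finite}

In this section Assumptions~\ref{as:data}--\ref{as:growth} hold with $K$ fixed, $u$ is a Maronna function or $u_{\rm T}$, and $L\triangleq Kc\phi_\infty$. We first show that the ranking in Corollary~\ref{cor:minimax} cannot be seen with deterministic outliers, however large they are.

\begin{proposition}[Deterministic Outliers]\label{prop:det}
Let $L<1$. For every deterministic sequence of outliers, almost surely,
\[
\limsup_n\frac{\lambda_1(\SN^{-1}\Chat)}{\lambda_N(\SN^{-1}\Chat)}\leq\frac1{1-L},
\]
and for some deterministic sequence the ratio converges to $1/(1-L)$.
\end{proposition}

So access to the data brings no advantage against Huber's estimator, whereas it does against the Student and Tyler estimators.

\begin{remark}[A single outlier]
For $K=1$, the bias of $u_{\rm H}$ tends to $1/(1-c)$ as $t\downarrow0$. No permutation invariant estimator $\Chat$ of any kind does better. Indeed, let the outlier be one more legitimate sample $\by_n$. Put $\bS'=\SN+\frac1n\by_n\by_n^\dagger$ and $\bz=(n\bS')^{-1/2}\by_n$. Let $\bv$ be a unit eigenvector for the least eigenvalue of $\bT=\bS'^{-1/2}\Chat\bS'^{-1/2}$, chosen as a function of $\bT$. Evaluating $\bp^\dagger\bT\bp/(\|\bp\|^2-|\bz^\dagger\bp|^2)$ at $\bp=\bz$ and $\bp=\bv$ shows that the condition number of $\SN^{-1}\Chat$ is at least $(1-|\bz^\dagger\bv|^2)/(1-\|\bz\|^2)$. This tends to $1/(1-c)$ in probability, because $\|\bz\|^2\to c$ by Lemma~\ref{lem:hat} and ${\rm E}|\bz^\dagger\bv|^2=1/n$ by exchangeability.
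\end{remark}

One may prefer to compare $\Chat$ with $\CN$ itself. The outliers then face a trade-off between reinforcing a direction that the SCM already overestimates and imitating a legitimate sample.

\begin{theorem}[Bias Relative to the Population Covariance]\label{th:pop}
For $L<L_u$,
\[
\sup_{\ba_1,\dots,\ba_K}\frac{\lambda_1(\CN^{-1}\Chat)}{\lambda_N(\CN^{-1}\Chat)}\toas\frac{\Lambda_u}{(1-\sqrt c)^2},
\qquad
\Lambda_u\triangleq\max_{0\leq s\leq L,\ 0\leq\theta\leq\pi/2}\Psi(s,\theta),
\]
where, with $\alpha=\sqrt c+\cos\theta$, $\beta=\sin\theta$ and $g_s=(1-s)/q_u(s)$,
\[
\Psi(s,\theta)\triangleq\alpha^2+g_s\beta^2+\frac{\big(\alpha\sqrt{L-s}+\beta\sqrt{s\,g_s}\big)^2}{1-L}.
\]
For $L\geq L_u$, the supremum tends to infinity almost surely.
\end{theorem}

\begin{corollary}\label{cor:pop}
For $L<L_u$,
\[
\Lambda_u\geq\max\Big\{\frac{(1+\sqrt c)^2}{1-L},\ c+\frac1{q_u(L)}\Big\}.
\]
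Moreover, $\Lambda_u=(1+\sqrt c)^2/(1-L)$ if $u=u_{\rm H}$, and for every $u$ if $L\leq1-\sqrt c$.
\end{corollary}

Huber's estimator is thus minimax for this criterion too. For $L\leq1-\sqrt c$, the sampling error of the SCM hides the differences between weight functions, but they reappear closer to breakdown. For $K=4$ in Table~\ref{tab}, $\Lambda_u$ is about $17.5$ for Huber and exceeds $18.7$ for Student, while Tyler's bias is infinite. Since Tyler's estimator ignores the norms of the data, its limit in Theorem~\ref{th:pop} holds for all elliptical laws without an atom at the origin.

\section{Proportionally Many Outliers Scenario}\label{sec:prop}

For $\eps>0$, the outliers can make the condition number arbitrarily large, and it is more informative to ask which spectra they can produce. Let $\mathcal R_n(u)$ be the set of ordered spectra of $\SN^{-1}\Chat$ as the outliers vary. We compare spectra up to scale by
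\[
\dist(\lambda,\lambda')\triangleq\max_k\log\frac{\lambda_k}{\lambda'_k}-\min_k\log\frac{\lambda_k}{\lambda'_k}.
\]
The average distortion $\mathcal L(\lambda)\triangleq\frac1N\sum_k(1-\lambda_N/\lambda_k)$ is an example of a loss that is $1$-Lipschitz for $\dist$. Define the deterministic set
\[
\mathcal H_n\triangleq\Big\{\lambda_1\geq\dots\geq\lambda_N\geq1:\ \lambda_k=1\text{ for }k>K,\ \ \sum_{k=1}^N\Big(1-\frac1{\lambda_k}\Big)<Kc_n\phi_\infty\Big\},
\]
which depends on $u$ only through $\phi_\infty$.

\begin{theorem}[Reachable Spectra]\label{th:prop}
Let Assumptions~\ref{as:data}--\ref{as:growth} hold with $\eps>0$, and let $u$ be a Maronna function with $\eps\phi_\infty<1$. The following hold almost surely.
\begin{enumerate}
\item[(i)] $\sup_{\lambda\in\mathcal H_n}\dist(\lambda,\mathcal R_n(u))\to0$.
\item[(ii)] If $u$ is constant on $[0,\phi^{-1}(\frac1{1-\eps})]$, then also $\sup_{\lambda\in\mathcal R_n(u)}\dist(\lambda,\mathcal H_n)\to0$, and $\sup_{\mathcal R_n(u)}\mathcal L\to\eps\phi_\infty$.
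\item[(iii)] If $u$ is strictly decreasing, then $\liminf_n\sup_{\mathcal R_n(u)}\mathcal L>\eps\phi_\infty$.
\end{enumerate}
\end{theorem}

The shifted Huber function $x\mapsto u_{\rm H}((1-\eps)x)$ satisfies (ii) and has $\phi_\infty=(1+t)/(1-\eps)$, which can be any admissible value. By (i) and (ii), every spectral shape that can be imposed on it can asymptotically be imposed on any Maronna estimator with the same $\phi_\infty$. It is therefore asymptotically minimax in that class for all $1$-Lipschitz losses at once. By (iii), it is strictly better than the Student estimator with the same $\phi_\infty$.

\section{Discussion and Concluding Remarks}\label{sec:disc}

The worst case of an M-estimator of scatter in large dimensions is governed by two features of its weight function. The limit $\phi_\infty$ bounds what the outliers can do by themselves. The variation of $u$ \emph{below} the typical Mahalanobis distance determines how much help they can draw from the legitimate samples. The second feature has no first-order effect on clean data \cite{CPS14}. Making $u$ flat there is thus free at first order, and it is optimal under contamination.

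This gives a minimax justification for the recommendation of \cite{MCM}. It also marks a limit of the description obtained there: in the worst case, the legitimate samples share a common weight only for functions of the Huber type. When a fraction $\eps$ of outliers is expected, Theorem~\ref{th:prop} suggests extending the flat part up to the level $\phi=1/(1-\eps)$.

Several points are left open. For $\eps>0$ we have the exact worst case only for functions of the Huber type, and lower bounds for the others. Tyler's estimator is treated for Gaussian directions only. Finally, Maronna's estimators give unequal weights to heavy-tailed elliptical samples even without outliers \cite{CPS15}, and their minimax problem in that model may have a different solution.

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Multiplying all data by $\CN^{-1/2}$ changes none of the spectra under study, so we take $\CN=\bI$ in all appendices. We fix a realization for which the results of Appendix~\ref{app:rmt} hold. The arguments below are then deterministic, and all $o(\cdot)$ and $O(\cdot)$ terms are uniform in the outliers and in the sample indices.

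Let $\bz_j=(n\SN)^{-1/2}\by_j$, $\bb_i=(n\SN)^{-1/2}\ba_i$ and $P_{ij}=\bz_i^\dagger\bz_j$. Then $\sum_j\bz_j\bz_j^\dagger=\bI$, and $\bP=(P_{ij})$ is an orthogonal projection. Denote by $\bP_J$ its principal submatrix on $J$. If $\eps=0$ and $|J|=o(n)$, Lemma~\ref{lem:hat}(i)--(ii) give $\tr(\bP_J-c\bI)^2=o(|J|)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:orth}
\tr|\bP_J-c\bI|=o(|J|).
\end{equation}

\subsection{Existence, uniqueness and normal form}

Let $u$ be a Maronna function and $\eps\geq0$. We use the monotonicity argument of \cite{Yates,CPS14}. The map $F$ preserves $\succeq$. Since $\phi$ is strictly increasing and the $\by_j$ span the space, $F(\mu\bZ)\succ\mu F(\bZ)$ for $0<\mu<1$. Consequently, for positive definite $\bZ,\bZ'$,
\begin{equation}\label{eq:comp}
\bZ\preceq F(\bZ)\ \text{ and }\ F(\bZ')\preceq\bZ'\quad\Longrightarrow\quad\bZ\preceq\bZ'.
\end{equation}
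Indeed, if the largest $\mu$ with $\mu\bZ\preceq\bZ'$ were less than one, we would get $\bZ'\succeq F(\mu\bZ)\succ\mu\bZ$, a contradiction. This proves uniqueness. Next, $P_{jj}/c_n\to1/(1-\eps)<\phi_\infty$ uniformly, so $u(P_{jj}/(c_n\tau))\geq\tau$ for all $j$ when $\tau>0$ is small and $n$ is large. Then $F(\tau\SN)\succeq\tau\SN$. The iterates of $F$ from $\tau\SN$ increase and are bounded because $u\leq u(0)$, so they converge to a solution.

Now let $u$ be a Maronna function or $u_{\rm T}$. Define
\[
d_j=\frac1N\by_j^\dagger\Chat^{-1}\by_j,\quad d_*=\max_jd_j,\quad w=u(d_*),\quad q_j=\frac{d_j}{d_*}\leq1,\quad r_j=\frac{u(d_j)}w\geq1 .
\]
The equation $\Chat=F(\Chat)$ becomes
\[
\bG\triangleq w^{-1}\SN^{-1/2}\Chat\SN^{-1/2}=\bD+\bB,\qquad\bD\triangleq\sum_jr_j\bz_j\bz_j^\dagger\succeq\bI,
\]
where $\bB=w^{-1}\sum_iu(\frac1N\ba_i^\dagger\Chat^{-1}\ba_i)\bb_i\bb_i^\dagger$ has rank at most $K$. Directly from the definitions,
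\begin{equation}\label{eq:lev}
\bz_j^\dagger\bG^{-1}\bz_j=c_n\phi(d_*)q_j,\qquad r_j\bz_j^\dagger\bG^{-1}\bz_j=c_n\phi(d_j),\qquad\tr\bG^{-1}\bB\leq Kc_n\phi_\infty .
\end{equation}
The last inequality is strict for Maronna functions. Taking an index with $d_j=d_*$, as in \cite{CPS14}, and using $\bG\succeq\bI$, we obtain
\begin{equation}\label{eq:dstar}
c_n\phi(d_*)\leq\max_jP_{jj}.
\end{equation}

\subsection{Weights of the legitimate samples}

From here to the end of this appendix, $\eps=0$. For $q\in(0,1]$, let
\[
\rho(q)=\frac{f(q)}q,\qquad g(q)=1-c+c\rho(q),\qquad h(q)=1-(1-c)q-cf(q)=1-qg(q).
\]
The functions $\rho$ and $g$ are non-increasing and at least one. The function $h$ decreases strictly from $L_u$ to $0$, and its inverse is $q_u$. For $\zeta>0$ and $R\geq1$, put
\[
J_\zeta=\{j:r_j\geq1+\zeta\},\qquad\bD_R=\sum_j\min\{r_j,R\}\,\bz_j\bz_j^\dagger .
\]

\begin{lemma}\label{lem:weights}
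Uniformly in the outliers and in $j$:
\begin{enumerate}
\item[(i)] $\bz_j^\dagger\bG^{-1}\bz_j=cq_j+o(1)$, $\ r_j\bz_j^\dagger\bG^{-1}\bz_j=cf(q_j)+o(1)$, and $r_j=\rho(q_j)+o(1)$.
\item[(ii)] $\sum_{i\neq j}(\min\{r_i,R\}-1)|P_{ij}|^2=o(R)$, uniformly in $R\geq1$. For fixed $R$,
\begin{equation}\label{eq:DR}
\bz_j^\dagger\bD_R^{-1}\bz_j\geq\frac c{1-c+cR}-o(1).
\end{equation}
\item[(iii)] $|J_\zeta|=O(K)$ for each fixed $\zeta>0$, and $\lambda_N(\bG)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:lev}, $\sum_jc_n\phi(d_j)=N-\tr\bG^{-1}\bB=N-o(n)$. With \eqref{eq:dstar}, this gives
\begin{equation}\label{eq:avg}
\phi(d_*)\to1,\qquad\sum_j\big(\phi(d_*)-\phi(d_j)\big)=o(n).
\end{equation}
For a Maronna function, $d_*\to\phi^{-1}(1)$, and (i) follows from \eqref{eq:lev} and the uniform continuity of $u$ and $\phi$ on compact sets. For $u_{\rm T}$ we have $r_j=1/q_j$, and (i) is immediate.

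(ii) We first show that $|J_\zeta|=o(n)$. For a Maronna function, $j\in J_\zeta$ forces $d_j\leq\phi^{-1}(1)-\delta$ for some $\delta=\delta(\zeta)>0$ and all large $n$. The claim then follows from \eqref{eq:avg}, whose terms are nonnegative. For $u_{\rm T}$, let $\bW=\sum_{i\in J_\zeta}\bz_i\bz_i^\dagger\preceq\bI$. Then $\bG^{-1}\preceq(\bI+\zeta\bW)^{-1}\preceq\bI-\frac\zeta{1+\zeta}\bW$. At an index $j$ with $d_j=d_*$, this yields
\[
c_n\leq P_{jj}-\frac\zeta{1+\zeta}\sum_{i\in J_\zeta}|P_{ij}|^2 .
\]
The sum is therefore $o(1)$, and Lemma~\ref{lem:hat}(iii) gives $|J_\zeta|=o(n)$. (That lemma plays the role of the expansion property in \cite{FM}.)

The sum in (ii) is at most $\zeta+R\sum_{i\in J_\zeta\setminus\{j\}}|P_{ij}|^2=\zeta+o(R)$ by Lemma~\ref{lem:hat}(ii), and $\zeta$ is arbitrary. Hence $\bz_j^\dagger\bD_R\bz_j\leq c+(R-1)c^2+o(1)$ for fixed $R$. Now \eqref{eq:DR} follows from $\bz_j^\dagger\bD_R^{-1}\bz_j\geq\|\bz_j\|^4/\bz_j^\dagger\bD_R\bz_j$.

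(iii) Let $R=1+\zeta$ and $\bD'=\sum_{j\notin J_\zeta}r_j\bz_j\bz_j^\dagger$. Since $\bG\succeq\bD_R$, we have $N-\tr\bG^{-1}\bD'\geq N-\tr\bD_R^{-1}\bD'$, that is,
\[
\tr\bG^{-1}\bB+\sum_{j\in J_\zeta}c_n\phi(d_j)\ \geq\ R\sum_{j\in J_\zeta}\bz_j^\dagger\bD_R^{-1}\bz_j .
\]
By \eqref{eq:lev}--\eqref{eq:DR},
\[
Kc_n\phi_\infty\geq|J_\zeta|\Big(\frac{cR}{1-c+cR}-c-o(1)\Big),
\]
and the limit of the bracket is positive. Finally, some unit vector $\bp$ is orthogonal to all $\bb_i$ and to the $\bz_j$ with $j\in J_\zeta$. Thus $1\leq\lambda_N(\bG)\leq\bp^\dagger\bG\bp\leq1+\zeta$.
\end{proof}

By Lemma~\ref{lem:weights}(iii), it remains to show that $\sup\lambda_k(\bG)\to1/q_u(L)$.

\subsection{Upper bound}

We may assume $L<L_u$, so that $K=O(k)$. Fix $q\in(0,1)$ and suppose that $\lambda_k(\bG)\geq1/q$ for some outliers along a subsequence. We show that $L\geq h(q)$, which means $q\geq q_u(L)$.

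Fix $R>\rho(q)$ and $\zeta>0$. Let $\bar g=1-c+cR$ and $J=\{j:r_j>R\}$. By Lemma~\ref{lem:weights}, $|J|=O(K)$, and $q_j<q$ for all $j\in J$ when $n$ is large. The matrix
\[
\bM=\bI-\bD_R^{1/2}\bG^{-1}\bD_R^{1/2}
\]
satisfies $\mathbf 0\preceq\bM\preceq\bI$. Since $\bG-\bD_R=\bB+\sum_{j\in J}(r_j-R)\bz_j\bz_j^\dagger$, Lemma~\ref{lem:weights}(i) gives
\begin{equation}\label{eq:trM}
\tr\bM=\tr\bG^{-1}\bB+c\sum_{j\in J}\big(f(q_j)-Rq_j\big)+o(K).
\end{equation}
We bound $\tr\bM$ from below on two orthogonal subspaces.

\emph{Directions of the heavily weighted samples.} Let $\bv_j=\bD_R^{-1/2}\bz_j$ for $j\in J$, and let $\bPi$ project onto their span. Since $\bD_R\succeq\bI+(R-1)\sum_{J}\bz_j\bz_j^\dagger$, the Gram matrix of the $\bv_j$ is at most
\[
\bP_J\big(\bI+(R-1)\bP_J\big)^{-1}\preceq\frac c{\bar g}\bI+|\bP_J-c\bI| .
\]
Here we used that $p\mapsto p/(1+(R-1)p)$ is $1$-Lipschitz on $[0,\infty)$. The Gram matrix and $\sum_J\bv_j\bv_j^\dagger$ have the same nonzero eigenvalues. By \eqref{eq:orth}, $\sum_J\bv_j\bv_j^\dagger\preceq(c/\bar g)\bPi+\bm\Delta$ with $\bm\Delta\succeq\mathbf 0$ and $\tr\bm\Delta=o(K)$. Moreover, by \eqref{eq:DR},
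\[
\bv_j^\dagger\bM\bv_j=\bz_j^\dagger\bD_R^{-1}\bz_j-\bz_j^\dagger\bG^{-1}\bz_j\geq c/\bar g-cq_j-o(1).
\]
Summing over $J$, we obtain
\begin{equation}\label{eq:part1}
\tr\bM\bPi\geq\sum_{j\in J}(1-\bar gq_j)-o(K).
\end{equation}

\emph{Remaining inflated directions.} There is a $k$-dimensional subspace $V$ on which $\bxi^\dagger\bG^{-1}\bxi\leq q\|\bxi\|^2$. The space $(\bD_R^{-1/2}V)\cap\ker\bPi$ contains $\ell=(k-|J|)_+$ orthonormal vectors, and each such vector $\be$ satisfies $\be^\dagger\bM\be\geq1-q\,\be^\dagger\bD_R\be$. By \eqref{eq:orth} applied to $J_\zeta$,
\[
\bD_R\preceq(1+\zeta)\bI+(R-1)\sum_{j\in J_\zeta}\bz_j\bz_j^\dagger\preceq(\bar g+\zeta)\bI+\bm\Delta'
\]
with $\bm\Delta'\succeq\mathbf 0$ and $\tr\bm\Delta'=o(K)$. Therefore
\begin{equation}\label{eq:part2}
\tr\bM(\bI-\bPi)\geq\ell\big(1-q(\bar g+\zeta)\big)-o(K).
\end{equation}

Combining \eqref{eq:trM}--\eqref{eq:part2}, and using $h(q_j)\geq h(q)>0$ on $J$,
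\[
Kc_n\phi_\infty\geq\sum_{j\in J}h(q_j)+\ell\big(1-q(\bar g+\zeta)\big)-o(K)\geq k\big(h(q)-c(R-\rho(q))-\zeta\big)-o(K).
\]
Divide by $k$ and let $n\to\infty$, then $R\downarrow\rho(q)$ and $\zeta\downarrow0$. This gives $L\geq h(q)$.

\subsection{Lower bound}

\begin{lemma}\label{lem:attack}
Fix $q\in(0,1]$. Let $J$ be a possibly empty index set, let $\bPi$ project onto the span of $\{\bz_j\}_{j\in J}$, and assume $\sum_{J}\bz_j\bz_j^\dagger\succeq(c-o(1))\bPi$. Let
\[
\bT=\bI+(g(q)-1)\bPi+\sum_{i=1}^K\bv_i\bv_i^\dagger
\]
satisfy $\|\bT\|=O(1)$, $\max_{j\in J}\bz_j^\dagger\bT^{-1}\bz_j\leq cq+o(1)$ and $\max_i\bv_i^\dagger\bT^{-1}\bv_i\leq c\phi_\infty+o(1)$. Then $\bG\succeq(1-o(1))\bT$ for the outliers $\bb_i=\gamma_n\bv_i$, where $\gamma_n\to\infty$ is arbitrary. For $u_{\rm T}$, if no solution exists, the $\bv_i$ are first perturbed by an arbitrarily small amount.
\end{lemma}

\begin{proof}
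For $u_{\rm T}$, a small perturbation puts the whole dataset in general position, so that a solution exists, and it preserves the hypotheses. Let $\mu\geq1/\|\bT\|$ be the largest number with $\bG\succeq\mu\bT$. We may assume $\mu<1$. Note that $\bG^{-1}\preceq\bT^{-1}/\mu$.

For $j\in J$, Lemma~\ref{lem:weights}(i) gives $q_j\leq q/\mu+o(1)$. If $q_j\leq q$, then $\rho(q_j)\geq\rho(q)$. Otherwise $\rho(q_j)\geq f(q)/q_j$. In both cases, $r_j\geq\mu\rho(q)-o(1)$.

For the outliers,
\[
\frac1N\ba_i^\dagger\Chat^{-1}\ba_i=\frac{\bb_i^\dagger\bG^{-1}\bb_i}{c_nw}\leq x\triangleq\frac{\gamma_n^2(\phi_\infty+o(1))}{\mu w}.
\]
The coefficient of $\bv_i\bv_i^\dagger$ in $\bB$ is thus at least $\gamma_n^2u(x)/w=\mu\phi(x)/(\phi_\infty+o(1))=\mu-o(1)$. In the last step we used that $x\to\infty$ for a Maronna function, since $w\leq u(0)$, and that $\phi\equiv1$ for $u_{\rm T}$.

As all $r_j\geq1$, it follows that
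\[
\bG\succeq\bI+c\big(\mu\rho(q)-1\big)_+\bPi+\mu\sum_i\bv_i\bv_i^\dagger-o(1)\bI\succeq\mu\bT+(1-\mu)(\bI-c\bPi)-o(1)\bI .
\]
The maximality of $\mu$ forces $(1-\mu)(1-c)\leq o(1)$.
\end{proof}

We use two known facts. The first is the restricted invertibility theorem of Spielman and Srivastava \cite[Thm.~3.1]{MSS}: if $\sum_{j=1}^m\bz_j\bz_j^\dagger=\bI_N$ and $k<N$, then some set $J$ of size $k$ satisfies $\lambda_k(\sum_J\bz_j\bz_j^\dagger)\geq(1-\sqrt{k/N})^2N/m$. The second follows from the Schur--Horn theorem \cite{Horn}: a positive semidefinite matrix of rank at most $K$ can be written as $\sum_{i=1}^K\bv_i\bv_i^\dagger$ with all $\|\bv_i\|$ equal.

Fix $q\in(q_u(L),1)$, so that $0<h(q)<L$. Since $k=o(N)$, the first fact gives $J$ with $|J|=k$ and $\sum_J\bz_j\bz_j^\dagger\succeq(c-o(1))\bPi$, where $\bPi$ has rank $k$. The second gives vectors of equal norm with $\sum_i\bv_i\bv_i^\dagger=(h(q)/q)\bPi$. Then $\bT=\bI-\bPi+\bPi/q$. Hence $\bz_j^\dagger\bT^{-1}\bz_j=qP_{jj}$ on $J$, and $\bv_i^\dagger\bT^{-1}\bv_i=kh(q)/K\leq c\phi_\infty$ for large $n$. Lemma~\ref{lem:attack} yields outliers with $\lambda_k(\bG)\geq(1-o(1))/q$. Letting $q\downarrow q_u(L)$ completes the proof of Theorem~\ref{th:main}. \hfill$\square$

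\section{Random Matrix Results}\label{app:rmt}

Let $\bS_{(j)}=\SN-\frac1n\bx_j\bx_j^\dagger$. By \cite[Lemma~1]{CPS14}, there is $\nu>0$ such that $\min_j\lambda_N(\bS_{(j)})>\nu$ for all large $n$, almost surely. For $\eps=0$, the spectral distribution of $\SN$ converges almost surely to the Mar\v cenko--Pastur law, and its extreme eigenvalues converge to $(1\pm\sqrt c)^2$ \cite{BS}.

Suppose that the matrices $\bH_j$ and the vectors $\bv_{ij}$, $i,j\leq n$, are independent of $\bx_j$, and that almost surely their norms are eventually bounded by a constant. Then
\begin{equation}\label{eq:quad}
\max_j\frac1n\big|\bx_j^\dagger\bH_j\bx_j-\tr\bH_j\big|\toas0,\qquad\max_{i,j}\frac1{\sqrt n}|\bv_{ij}^\dagger\bx_j|\toas0 .
\end{equation}
To see this, replace $\bH_j$ or $\bv_{ij}$ by zero when its norm exceeds the constant. By \cite[Lemma~B.26]{BS}, each term of the first maximum has a moment of order $4+\eta/2$ that is $O(n^{-2-\eta/4})$. Each term of the second has an eighth moment that is $O(n^{-4})$. A union bound and the Borel--Cantelli lemma conclude.

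\begin{lemma}\label{lem:hat}
Almost surely:
\begin{enumerate}
\item[(i)] $\max_j|P_{jj}-c/(1-\eps)|\to0$.
\item[(ii)] For each $s>0$ there is $\delta>0$ such that, for large $n$, $\sum_{i\in J\setminus\{j\}}|P_{ij}|^2\leq s$ for all $j$ and all $J$ with $|J|\leq\delta n$.
\item[(iii)] If the $\bx_j$ are Gaussian, then for each $\delta>0$ there is $s>0$ such that, for large $n$, $\sum_{i\in J\setminus\{j\}}|P_{ij}|^2\geq s$ for all $j$ and all $J$ with $|J|\geq\delta n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is \cite[Lemma~2]{CPS14}, applied to the $n-K$ legitimate samples.

(ii) Let $\bH_j$ have rows $n^{-1/2}\bx_i^\dagger\bS_{(j)}^{-1}$, $i\neq j$, when $\lambda_N(\bS_{(j)})>\nu$, and let $\bH_j=\mathbf 0$ otherwise. It is independent of $\bx_j$, and $\|\bH_j\|^2\leq1/\nu$. By the Sherman--Morrison formula, $|P_{ij}|\leq n^{-1/2}|(\bH_j\bx_j)_i|$ for large $n$.

Fix $s'>0$. Truncating and centering the entries at a large constant level, write $\bx_j=\bx_j'+\bx_j''$. The entries of $\bx_j'$ are independent, centered and bounded, and those of $\bx_j''$ have variance at most $s'$. As in \eqref{eq:quad}, $\max_j\|\bx_j''\|^2\leq s'n$ for large $n$. For a fixed unit vector $\bv$, Hoeffding's inequality gives
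\[
\Pr\big(|\bv^\dagger\bH_j\bx_j'|>\sqrt{s'n}\big)\leq4e^{-c_1n},
\]
with $c_1>0$ independent of $n$, $j$ and $\bv$. Take a union bound over $j$, over the supports of size $\lfloor\delta n\rfloor$, and over a $\frac12$-net of size at most $5^{2\delta n}$ of the unit vectors on each support. For small $\delta$, there are at most $e^{c_1n/2}$ events. By the Borel--Cantelli lemma, the sum in (ii) is eventually at most $(2\sqrt{s'}+\sqrt{s'/\nu})^2$, and $s'$ is arbitrary.

(iii) The law of $\bP$ is invariant under orthogonal or unitary conjugation. The vector $(P_{ij})_{i\neq j}$ therefore has the direction of a standard Gaussian vector $\mathbf g$. Its squared norm $P_{jj}(1-P_{jj})$ is bounded away from zero by (i). Choose $s_0>0$ with $\Pr(|g_1|\leq s_0)\leq\delta/4$. Outside an event of exponentially small probability, $\|\mathbf g\|^2\leq2n$ and at most $\delta n/2$ entries of $\mathbf g$ have modulus at most $s_0$. Any $\delta n-1$ entries then carry a fraction at least $(\delta n/2-1)s_0^2/(2n)$ of $\|\mathbf g\|^2$. A union bound over $j$ concludes.
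\end{proof}

The next lemma describes the trade-off between a large sample variance and alignment with a few samples. It is a uniform version of the usual spiked eigenvalue computation \cite{BaikS}.

\begin{lemma}\label{lem:dir}
Let $\eps=0$. For a unit vector $\bp$ and an index set $J$, put $\beta_n^2=\frac1N\sum_{j\in J}|\bx_j^\dagger\bp|^2$ and $A_n=\bp^\dagger\SN\bp-\beta_n^2$. Almost surely:
\begin{enumerate}
\item[(i)] For all sequences $\bp$, $J$ with $|J|$ bounded, every limit point $(A,\beta^2)$ of $(A_n,\beta_n^2)$ satisfies $\beta^2=\sin^2\theta$ and $A\leq(\sqrt c+\cos\theta)^2$ for some $\theta\in[0,\pi/2]$.
\item[(ii)] For $J=\{1\}$ and a dense set of $\theta\in[0,\pi/2]$, some sequence $\bp$ has $(A_n,\beta_n^2)\to((\sqrt c+\cos\theta)^2,\sin^2\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau>1/\sqrt c$ be rational and $\lambda=(1+\tau)(c+1/\tau)$, so that $\lambda>(1+\sqrt c)^2$. The Mar\v cenko--Pastur equation gives $\frac1n\tr(\lambda\bI-\SN)^{-1}\to1/(1+\tau)$. By interlacing and \eqref{eq:quad}, the quantities $\frac1n\bx_i^\dagger(\lambda\bI-\bS_{(j)})^{-1}\bx_j$ converge uniformly to $1/(1+\tau)$ for $i=j$ and to $0$ for $i\neq j$. The Sherman--Morrison formula then yields
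\begin{equation}\label{eq:res}
\max_{i,j}\Big|\frac1n\bx_i^\dagger(\lambda\bI-\SN)^{-1}\bx_j-\frac{\mathbf 1_{\{i=j\}}}\tau\Big|\to0 .
\end{equation}
Hence $\SN+\frac{\tau-o(1)}n\sum_J\bx_j\bx_j^\dagger\preceq\lambda\bI$, uniformly over sets $J$ of bounded size. Every limit point thus satisfies $A+\beta^2+\tau c\beta^2\leq\lambda$, that is,
\begin{equation}\label{eq:support}
A\leq c+(1-\beta^2)+\tau c(1-\beta^2)+1/\tau .
\end{equation}
Letting $\tau\to\infty$ gives $\beta^2\leq1$. Taking the infimum over $\tau$ gives (i).

For (ii), let $\bp$ be a leading eigenvector of $\SN+\frac\tau n\bx_1\bx_1^\dagger$. By \eqref{eq:res}, applied at rational values on either side of $\tau$, its eigenvalue tends to $\lambda$. So \eqref{eq:support} is an equality at every limit point. Together with (i), this gives $\tau c\cos^2\theta+1/\tau\leq2\sqrt c\cos\theta$. Hence $\cos\theta=1/(\tau\sqrt c)$ and $A=(\sqrt c+\cos\theta)^2$.
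\end{proof}

\begin{lemma}\label{lem:two}
Fix $R\geq1$ and $\kappa\in(0,1-\eps)$. Let $\omega_j=R$ for $j\leq\kappa n$ and $\omega_j=1$ otherwise, and let $\bT=\sum_j\omega_j\bz_j\bz_j^\dagger$. Then
\[
\max_j\Big|\bz_j^\dagger\bT^{-1}\bz_j-\frac\sigma{1+\omega_j\sigma}\Big|\toas0,
\]
where $\sigma>0$ is the unique solution of
\begin{equation}\label{eq:sigma}
\kappa\frac{R\sigma}{1+R\sigma}+(1-\eps-\kappa)\frac\sigma{1+\sigma}=c .
\end{equation}
\end{lemma}

\begin{proof}
Let $\bW=\frac1n\sum_j\omega_j\bx_j\bx_j^\dagger$ and $\sigma_n=\frac1n\tr\bW^{-1}$. The matrix $\bW$ without its $j$-th term dominates $\bS_{(j)}$. By the Sherman--Morrison formula, \eqref{eq:quad} and interlacing,
\[
\bz_j^\dagger\bT^{-1}\bz_j=\frac1n\bx_j^\dagger\bW^{-1}\bx_j=\frac{\sigma_n}{1+\omega_j\sigma_n}+o(1)
\]
uniformly in $j$. Since $\sum_j\omega_j\bz_j^\dagger\bT^{-1}\bz_j=N$, every limit point of the bounded sequence $\sigma_n$ solves \eqref{eq:sigma}, whose left side is strictly increasing.
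\end{proof}

\section{Finitely Many Outliers}

We keep the notation of Appendix~\ref{app:main} and now put $\bM=\bI-\bD^{1/2}\bG^{-1}\bD^{1/2}\succeq\mathbf 0$. Its trace is $\tr\bG^{-1}\bB\leq L+o(1)$. For $L<1$, it follows that
\begin{equation}\label{eq:GM}
\bG=\bD^{1/2}(\bI-\bM)^{-1}\bD^{1/2}\preceq\bD+\frac{1+o(1)}{1-L}\,\bD^{1/2}\bM\bD^{1/2}\preceq\frac{1+o(1)}{1-L}\,\bD .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:det}}

For a deterministic unit vector $\bp$, \eqref{eq:quad} gives $|\bz_j^\dagger\SN^{-1/2}\bp|\leq n^{-1/2}|\bx_j^\dagger\bS_{(j)}^{-1}\bp|\to0$ uniformly in $j$, almost surely. Apply this to an orthonormal basis of the span of the $\ba_i$. As $\|\SN\|$ is bounded, the projection of $\bz_j$ onto the span of the $\bb_i$ is uniformly $o(1)$.

Let $R=r_j$ be the largest weight, and let $\bxi=\bz_j+o(1)$ be the component of $\bz_j$ orthogonal to the $\bb_i$. By Lemma~\ref{lem:weights}(ii), $\bxi^\dagger\bG\bxi=\bxi^\dagger\bD\bxi=c+(R-1)c^2+o(R)$. Therefore
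\[
c+o(1)\geq R\,\bz_j^\dagger\bG^{-1}\bz_j\geq\frac{R\,|\bxi^\dagger\bz_j|^2}{\bxi^\dagger\bG\bxi}=\frac{c+o(1)}{c+(1-c)/R},
\]
which forces $R\to1$. The upper bound now follows from \eqref{eq:GM}.

For equality, let every $\ba_i$ be $n$ times the first basis vector, so that $\|\bb_1\|\to\infty$. As $Kc_n<1$, the existence criterion for $u_{\rm T}$ holds almost surely. Apply Lemma~\ref{lem:attack} with $J=\emptyset$ and with equal vectors $\bv_i$, parallel to $\bb_1$, such that $K\|\bv_1\|^2=L/(1-L)$. Then $\bv_i^\dagger\bT^{-1}\bv_i=L/K=c\phi_\infty$ and $\lambda_1(\bT)=1/(1-L)$. Since $\lambda_N(\bG)\to1$, the proof is complete. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:pop}}

The case $L\geq L_u$ follows from Theorem~\ref{th:main}, since $\SN$ has bounded condition number. Let $L<L_u$ and note that $g_s=g(q_u(s))$, which is continuous and non-decreasing in $s$.

For each $\zeta>0$, Lemma~\ref{lem:weights}(iii) shows that $\Chat/w$ lies between $\SN$ and the sum of $(1+\zeta)\SN$ and a matrix of bounded rank. Hence $\lambda_N(\Chat)/w\to(1-\sqrt c)^2$. It remains to show that the supremum of $\bxi^\dagger\bG\bxi$, over the outliers and over $\bxi=\SN^{1/2}\bp$ with $\|\bp\|=1$, tends to $\Lambda_u$.

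\emph{Upper bound.} By Theorem~\ref{th:main}, $\|\bG\|$ is bounded, and hence so are the $r_j$. Fix $\zeta>0$. The set $J=J_\zeta$ has bounded size. By \eqref{eq:orth}, there are orthonormal vectors $\be_j=\bz_j/\sqrt c+o(1)$, $j\in J$. Let $\bPi$ project onto their span. By Lemma~\ref{lem:weights}(ii),
\[
\Big\|\sum_{i\neq j}(r_i-1)P_{ij}\bz_i\Big\|^2\leq\sum_{i\neq j}(r_i-1)^2|P_{ij}|^2=o(1).
\]
Thus $\bD\be_j=g(q_j)\be_j+o(1)$, and so $\bD^{1/2}\be_j=\sqrt{g(q_j)}\,\be_j+o(1)$. It follows that $\be_j^\dagger\bM\be_j=1-q_jg(q_j)+o(1)=h(q_j)+o(1)$.

Pass to a subsequence along which $\tr\bM\bPi\to s\in[0,L]$ and the pair $(A_n,\beta_n^2)$ of Lemma~\ref{lem:dir} converges. Each $h(q_j)$ is at most $s+o(1)$, so $g(q_j)\leq g_s+o(1)$. Since $\bz_j^\dagger\bxi=\bx_j^\dagger\bp/\sqrt n$, Lemma~\ref{lem:dir}(i) provides $\theta$ with $\|\bPi\bxi\|\to\beta=\sin\theta$ and $\|(\bI-\bPi)\bxi\|\leq\alpha+o(1)$, where $\alpha=\sqrt c+\cos\theta$. The vector $\bv=\bD^{1/2}\bxi$ therefore satisfies
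\[
\|\bPi\bv\|^2\leq g_s\beta^2+o(1),\qquad\|(\bI-\bPi)\bv\|^2\leq(1+\zeta)\alpha^2+o(1).
\]
By the triangle inequality for $\|\bM^{1/2}\cdot\|$,
\[
\sqrt{\bv^\dagger\bM\bv}\leq\sqrt s\,\|\bPi\bv\|+\sqrt{L-s}\,\|(\bI-\bPi)\bv\|+o(1).
\]
Now \eqref{eq:GM} gives $\bxi^\dagger\bG\bxi\leq(1+\zeta)\Psi(s,\theta)+o(1)$, and $\zeta$ is arbitrary.

\emph{Lower bound.} Fix $s\in[0,L]$, and take $\theta$ and $\bp$ from Lemma~\ref{lem:dir}(ii). Then $\bxi=\beta\be+\alpha\be'+o(1)$ for orthonormal $\be,\be'$ with $\be$ parallel to $\bz_1$. Put
\[
\bD_0=\bI+(g_s-1)\be\be^\dagger,\qquad\bv=\sqrt{s\,g_s}\,\be+\sqrt{L-s}\,\be',\qquad\bT=\bD_0+\frac{\bv\bv^\dagger}{1-L}.
\]
Since $\bv^\dagger\bD_0^{-1}\bv=L$, we have $\bT^{-1}=\bD_0^{-1}-\bD_0^{-1}\bv\bv^\dagger\bD_0^{-1}$. Thus $\bv^\dagger\bT^{-1}\bv=L(1-L)$ and $\be^\dagger\bT^{-1}\be=(1-s)/g_s=q_u(s)$. Lemma~\ref{lem:attack} applies with $J=\{1\}$, $q=q_u(s)$ and $\bv_i=\bv/\sqrt{K(1-L)}$. It gives outliers with $\bxi^\dagger\bG\bxi\geq\bxi^\dagger\bT\bxi-o(1)=\Psi(s,\theta)-o(1)$. The continuity of $\Psi$ concludes the proof. \hfill$\square$

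\subsection{Proof of Corollary~\ref{cor:pop}}

The two lower bounds are $\Psi(0,0)$ and $\Psi(L,\pi/2)$. By the Cauchy--Schwarz inequality, $\Psi(s,\theta)\leq(\alpha^2+g_L\beta^2)/(1-L)$. If $g_L\leq1+\sqrt c$, the numerator is non-decreasing in $\cos\theta\in[0,1]$, and so it is at most $(1+\sqrt c)^2$. For $u_{\rm H}$ we have $g_L=1$. For any $u$ and $L\leq1-\sqrt c$, Corollary~\ref{cor:minimax} gives $g_L\leq(1-L)(1-c)/(1-c-L)\leq1+\sqrt c$. \hfill$\square$

\section{Proof of Theorem~\ref{th:prop}}

The following lemma turns an approximate solution of the estimating equation into a choice of outliers.

\begin{lemma}\label{lem:real}
Let $u$ be a Maronna function. Let $\bT=\sum_j\tilde r_j\bz_j\bz_j^\dagger+\tilde\bB$, where $\tilde r_j>0$, $\tilde\bB\succeq\mathbf 0$ has rank at most $K$, and $\tr\bT^{-1}\tilde\bB<Kc_n\phi_\infty$. Suppose that, for some $\tilde w>0$, the numbers $\tilde d_j=\bz_j^\dagger\bT^{-1}\bz_j/(c_n\tilde w)$ stay in a fixed compact subset of $(0,\infty)$ and satisfy $u(\tilde d_j)=(1+o(1))\tilde w\tilde r_j$ uniformly. Then there are outliers for which
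\[
(1-o(1))\bZ\preceq\Chat\preceq(1+o(1))\bZ,\qquad\bZ\triangleq\tilde w\,\SN^{1/2}\bT\SN^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\bT^{-1/2}\tilde\bB\bT^{-1/2}=\sum_{i=1}^K\bv_i\bv_i^\dagger$ with equal norms. Then $\|\bv_i\|^2=c_n\phi(x')$ for some $x'\geq0$. Choose $\bb_i=\sqrt{\tilde w/u(x')}\,\bT^{1/2}\bv_i$. This gives $\frac1N\ba_i^\dagger\bZ^{-1}\ba_i=x'$, and for $\mu>0$,
\[
\SN^{-1/2}F(\mu\bZ)\SN^{-1/2}=\sum_j\mu\,u(\tilde d_j)\frac{\phi(\tilde d_j/\mu)}{\phi(\tilde d_j)}\,\bz_j\bz_j^\dagger+\frac{u(x'/\mu)}{u(x')}\,\tilde w\tilde\bB .
\]
Fix $\mu<1$. The ratios $\phi(\tilde d_j/\mu)/\phi(\tilde d_j)$ exceed a constant larger than one, and $u(x'/\mu)\geq\mu u(x')$. So $F(\mu\bZ)\succeq\mu\bZ$ for large $n$, and \eqref{eq:comp} gives $\Chat\succeq\mu\bZ$. For fixed $\mu>1$, all these inequalities are reversed.
\end{proof}

Since $\eps\phi_\infty<1$ and $c\phi_\infty<1$, we can fix $\kappa$ with $c\eps\phi_\infty<\kappa<\min\{c,\eps\}$.

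\emph{Proof of (i).} Take any sequence $\lambda\in\mathcal H_n$. Then $\tau=\frac1N\sum_k1/\lambda_k$ lies in $[1-\eps\phi_\infty-o(1),1]$. Let $\bT=\mathbf U\,{\rm diag}(\lambda)\mathbf U^\dagger$. For Haar distributed $\mathbf U$, the ratio $\bz_j^\dagger\bT^{-1}\bz_j/P_{jj}$ is a $2$-Lipschitz function of a uniform unit vector, with mean $\tau$. By concentration on the sphere and a union bound, for large $n$ some $\mathbf U$ satisfies $\max_j|\bz_j^\dagger\bT^{-1}\bz_j-\tau P_{jj}|\leq N^{-1/4}$.

Put $x=\phi^{-1}(\tau/(1-\eps))$, which stays in a compact subset of $(0,\infty)$. Take $\tilde w=u(x)$, $\tilde r_j=1$ and $\tilde\bB=\bT-\bI$. Then $\tilde d_j=x+o(1)$, and the conditions on $\tilde\bB$ are those defining $\mathcal H_n$. Lemma~\ref{lem:real} gives (i).

\emph{Proof of (ii).} By \eqref{eq:dstar}, $d_*\leq\phi^{-1}(\frac1{1-\eps})+o(1)$. Hence $w=u(0)-o(1)$ and $\bI\preceq\bD\preceq(1+o(1))\bI$, whatever the outliers. The eigenvalues $\lambda_k$ of $\bD^{-1}\bG$ are at least one, at most $K$ of them differ from one, and $\sum_k(1-1/\lambda_k)=\tr\bG^{-1}\bB<Kc_n\phi_\infty$. They form a point of $\mathcal H_n$ at distance $o(1)$ from the spectrum of $\bG$.

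On $\mathcal H_n$ we have $\mathcal L\leq Kc_n\phi_\infty/N\to\eps\phi_\infty$. This value is approached by spectra with $\lfloor\kappa n\rfloor$ equal entries followed by ones. Together with (i), this proves (ii).

\emph{Proof of (iii).} For $R\geq1$, take $\bT$ and $\sigma=\sigma(R)$ from Lemma~\ref{lem:two}. By \eqref{eq:sigma}, $c-\kappa\leq\sigma/(1+\sigma)\leq c/(1-\eps)$. We may thus define the following continuous functions of $R$:
\[
x=\phi^{-1}\Big(\frac\sigma{c(1+\sigma)}\Big),\qquad r=\frac1{u(x)}\,u\Big(x\,\frac{1+\sigma}{1+R\sigma}\Big),\qquad\ell(R)=\frac{\kappa(R-r)\sigma}{1+R\sigma}.
\]
For $R>1$, the strict decrease of $u$ and the monotonicity of $\phi$ give $1<r\leq\frac{1+R\sigma}{1+\sigma}<R$. Moreover, $r$ is bounded and $\sigma$ is bounded away from zero. Hence $\ell(1)=0$ and $\ell(R)\to\kappa>c\eps\phi_\infty$ as $R\to\infty$. Let $R_*>1$ be the smallest solution of $\ell(R)=c\eps\phi_\infty$.

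Fix $R\in(1,R_*)$. Take $\tilde w=u(x)$ and $\tilde\bB=(R-r)\sum_{j\leq\kappa n}\bz_j\bz_j^\dagger$, with $\tilde r_j=r$ for $j\leq\kappa n$ and $\tilde r_j=1$ otherwise. By Lemma~\ref{lem:two}, $\tilde d_j=x\frac{1+\sigma}{1+\omega_j\sigma}+o(1)$ and $\frac1n\tr\bT^{-1}\tilde\bB\to\ell(R)<c\eps\phi_\infty$. The rank of $\tilde\bB$ is at most $\kappa n\leq K$. So Lemma~\ref{lem:real} applies. Since $\kappa<c$, we have $\lambda_N(\bT)=1$, and the resulting loss is
\[
\frac1N\tr\bT^{-1}(\bT-\bI)+o(1)\ \longrightarrow\ \frac{\ell(R)}c\cdot\frac{R-1}{R-r}.
\]
At $R=R_*$, the right side exceeds $\eps\phi_\infty$ because $r>1$. By continuity, the same holds for some $R<R_*$. \hfill$\square$

\end{document}
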